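\documentclass[runningheads]{llncs}
\usepackage{bm,amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\rpd}{\mathsf{RPDim}}
\newcommand{\ird}{\mathsf{IndDim}}
\newcommand{\msr}{\mathsf{SgnRnk}}

\begin{document}
\title{Revealed Preference Dimension\\ under Transitive Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revealed Preference Dimension under Transitive Closure}
\institute{}
\maketitle

\begin{abstract}
Boodaghians showed that sign rank determines how many goods are needed to realize a revealed preference graph, and that a partial order of order dimension $k$ needs at most $k$ goods.
We study how far these results extend to indirect revealed preference, the transitive closure of an acyclic preference graph.
With two goods, the closure is again realizable with two goods.
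With three goods and $n$ observations, it can need $\Omega(n^{1/4}/\log n)$ goods.
If auxiliary observations are allowed, four goods reveal every finite partial order indirectly, and three do not.
We characterize the orders attainable in this way with three goods in terms of planar graphs, and construct attainable orders which require exponentially many observations.
\keywords{Revealed Preference \and Transitive Closure \and Matrix Sign Rank \and Planarity.}
\end{abstract}

\section{Introduction}
A consumer who buys one bundle when she could have bought another tells us that she prefers the first.
This inference, due to Samuelson~\cite{Sam38}, compares two bundles directly.
Houthakker~\cite{Hou50} added that such comparisons can be chained, since the preferences of a rational consumer are transitive.
It is the chained, or {\em indirect}, relation which appears in the standard tests of rationality~\cite{Afr67}.

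The number of goods restricts what can be observed.
Deb and Pai~\cite{DP14} showed that every directed graph is the graph of direct comparisons of some data set, but that no fixed number of goods suffices for all graphs.
Boodaghians~\cite{Boo18} called the least sufficient number the {\em RP dimension} of the graph, and proved that it is one less than the sign rank of an associated matrix.
For a partial order of order dimension $k$, he showed that it lies between $\min\{k,3\}$ and $k$.

\medskip\noindent\textbf{Indirect Revealed Preference:}
Those bounds concern data in which every comparison of the partial order is made directly.
A rational consumer need not supply such data.
Barring ties, her preference graph $G$ is acyclic, and the partial order which she reveals is its transitive closure $G^*$.
If the RP dimension of $G^*$ were bounded in terms of that of $G$, then sign rank would constrain indirect revealed preference as well.

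\bigskip\noindent\textbf{Question:}
Does a bounded number of goods force the indirect relation to have bounded sign rank?
If not, which partial orders can $d$ goods reveal indirectly?\bigskip

The answer to the first question is yes for two goods and no for three.
For three goods, the constraint which takes the place of sign rank is planarity.

The closest earlier work, besides~\cite{Boo18}, is the following.
Rose~\cite{Rose58} showed that pairwise consistency excludes all cycles in markets with two goods.
Boodaghians and Vetta~\cite{BV15} separated two goods from three by the complexity of deleting inconsistent observations, using planar graphs and discs for three goods.
Gokhale et al.~\cite{Gok26} use counting to bound the sign rank of reachability matrices from below, for general acyclic graphs and in terms of parameters such as treewidth.
Our lower bounds on sign rank also use counting, and the difficulty is to find enough different closures within three goods.
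Other borrowed ideas are credited where they are used.

\subsubsection*{Summary of the results.}
We construct acyclic data sets with three goods and $n$ observations whose closures have RP dimension $\Omega(n^{1/4}/\log n)$.
Two goods admit no such example.

We then ask for the fewest goods with which a given partial order can be revealed indirectly, when auxiliary observations may serve as intermediate steps.
In this model the upper bound $k$ improves to $\min\{k,4\}$, and the constant $4$ is optimal.
The price of saving the fourth good can be high.
With four goods, $O(m^2/\log m)$ observations reveal any order on $m$ elements.
With three goods, an attainable order can need $2^{\Omega(m)}$ observations, and attainability is \textsf{NP}-hard to decide.

\section{Model, Preliminaries, and Summary of Results}
All graphs and posets are finite, and a poset is identified with the directed graph of its strict order $\succ$.
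Its {\em order dimension} is the least number of total orders whose intersection it is.

\begin{defn}[Data set, RP dimension]
A {\em data set with $d$ goods} is a list of observations $(\bm p_i,\bm x_i)\in\R^d\times\R^d$, where each $\bm p_i\geq\bm0$ is nonzero, and $\ip{\bm p_i,\bm x_i}\neq\ip{\bm p_i,\bm x_j}$ for $i\neq j$.
Its {\em preference graph} has the edge $i\to j$ when $\ip{\bm p_i,\bm x_i}>\ip{\bm p_i,\bm x_j}$.
The least $d$ for which $G$ is such a graph is $\rpd(G)$.
\end{defn}

We exclude ties throughout, as does the signed adjacency matrix of~\cite{Boo18}.
Strict and weak revealed preference then agree, and small perturbations do not change the graph.
A common translation makes all bundles positive, if desired.

\begin{defn}[Indirect dimension]
A data set {\em reveals} a poset $P$ if its preference graph $G$ is acyclic and $P$ is isomorphic to an induced subposet of $G^*$.
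The least number of goods in such a data set is $\ird(P)$.
\end{defn}

\begin{defn}[Chain diagram]
A {\em chain diagram} over an undirected graph $H$ is an acyclic directed graph $D$ with a map $\pi:V(D)\to V(H)$, subject to two conditions.
Each fibre $\pi^{-1}(w)$ is totally ordered by reachability in $D$, and each arc of $D$ either lies within a fibre or is mapped to an edge of $H$.
The diagram {\em represents} every poset isomorphic to an induced subposet of $D^*$.
\end{defn}

We use three results of~\cite{Boo18}.
Let $M(G)$ be the matrix with $0$ on the diagonal, $+$ on edges and $-$ elsewhere.
Let $G^+$ be $G$ with two new vertices, one having an edge to every other vertex and one having an edge from every other vertex.
\begin{itemize}
\item[(B1)] $\rpd(G)=\msr(M(G^+))-1$, where the sign rank $\msr$ is the least rank of a real matrix with the prescribed signs.
\item[(B2)] A poset of order dimension $k$ has RP dimension at most $k$.
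\item[(B3)] The same graphs arise in $\R^d$ if $\bm p_i\geq\bm0$ is relaxed to $\ip{\bm p_i,\bm1}>0$.
\end{itemize}
By (B3) and a linear change of coordinates, we may equivalently work in {\em vertical form}: the last coordinate of each price vector is $1$, and the others are unrestricted.
We call the last axis vertical, and {\em project} a point by deleting its last coordinate.

We also use two facts about $N\times N$ matrices over $\{+,-\}$.
The first follows from Warren's theorem~\cite{War68} by the method of~\cite{AFR85}, and both are proved in~\cite{AMY16}.
\begin{itemize}
\item[(S1)] For an absolute constant $C$ and $1\leq r\leq N$, at most $(CN/r)^{2Nr}$ of these matrices have sign rank at most $r$.
\item[(S2)] If the rows do not exhibit all $2^5$ patterns on any five columns, then the sign rank is $O(N^{3/4})$.
\end{itemize}
To apply (S1), note that the $\pm$ adjacency matrix of $G$ has sign rank at most $\rpd(G)+1$.
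Indeed, it has the signs of $\ip{\bm p_i,\bm x_i}-\epsilon-\ip{\bm p_i,\bm x_j}$ for small $\epsilon>0$.

\subsection{Results}
Let $F_d(n)$ be the maximum of $\rpd(G^*)$ over all acyclic graphs $G$ with at most $n$ vertices and $\rpd(G)\leq d$.

\begin{theorem}\label{thm:closure}
We have $F_2(n)\leq2$, whereas
\[
\Omega(n^{1/4}/\log n)\leq F_3(n)\leq O(n^{3/4})
\qquad\text{and}\qquad
F_4(n)=\Omega\big(\sqrt{n\log n}\,\big).
\]
\end{theorem}

The lower bound for three goods traces each line of a grid by a path of observations, which may pass just above or just below each grid point on the line.
These choices are independent, and too numerous to be recorded by a matrix of low sign rank.

The next theorem describes exactly what three goods can reveal.

\begin{theorem}\label{thm:planar}
A poset $P$ has $\ird(P)\leq3$ if and only if it is represented by a chain diagram over a planar graph.
\end{theorem}

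In one direction, the planar graph is the projection of the data and the chains are vertical lines.
In the other, we follow a plane drawing in very short steps.

The {\em incidence poset} of an undirected graph consists of its vertices and edges, with each edge above its two ends.
The second sentence below is an analogue of Schnyder's theorem~\cite{Sch89} for order dimension.

\begin{theorem}\label{thm:four}
If $P$ has order dimension $k$, then $\min\{k,3\}\leq\ird(P)\leq\min\{k,4\}$.
The incidence poset of a graph has indirect dimension $4$ if and only if the graph is not planar.
Every poset on $m$ elements is revealed by $O(m^2/\log m)$ observations with four goods, and no fixed number of goods achieves $o(m^2/\log m)$ for all such posets.
\end{theorem}

Finally, the auxiliary observations in Theorem~\ref{thm:planar} cannot be kept few.

\begin{theorem}\label{thm:exp}
For each $m\geq2$, there is a poset of height two with $45m+1$ elements which can be revealed with three goods, but only by using $\Omega(2^{m/2}/m)$ observations.
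Moreover, deciding whether $\ird(P)\leq3$ is \textsf{NP}-hard, even for posets of height two.
\end{theorem}

\section{Transitive Closure and Sign Rank -- Proof of Theorem~\ref{thm:closure}}
We start with the main example.
Perturbing a grid with many point--line incidences to obtain many combinatorial types is an idea used by Fox, Pach and Suk~\cite{FPS24} to count intersection graphs of pseudo-segments.
We show that three goods can carry out this perturbation, at a constant number of observations per incidence.

\begin{lemma}\label{lem:three}
$F_3(n)=\Omega(n^{1/4}/\log n)$.
\end{lemma}
\begin{proof}
Fix $k\geq2$, and consider the lines $\ell(t)=at+b$ with integers $0\leq a\leq k$ and $1\leq b\leq2k^2$.
There is one observation $(\ell,t)$ for each line and each $t\in\{1,\dotsc,k\}$, so there are at most $4k^4$ in all.
Set
\[h(\ell,t)=\ell(t)+\eta(\ell,t),\]
where $\eta=0$ on horizontal lines, and the other values of $\eta$ are distinct nonzero numbers in $(-\frac14,\frac14)$ with arbitrarily prescribed signs.
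Each $h(\ell,\cdot)$ is non-decreasing, and different lines have different values of $h$ at each $t$.
Let $\epsilon>0$ be smaller than every positive difference of two values of $h$.
Put $c(\ell,t)=h(\ell,t+1)-h(\ell,t)+\epsilon$ for $t<k$, and $c(\ell,k)=1$.
For a large $\Lambda$, define
\[
\bm x_{\ell,t}=\big(\Lambda^{-t},\ \Lambda^{2a},\ h(\ell,t)\big),\qquad
\bm p_{\ell,t}=\big(c(\ell,t)\Lambda^{t},\ \Lambda^{-2a-1},\ 1\big).
\]
If $\ell'$ has slope $a'$, then $\ip{\bm p_{\ell,t},\bm x_{\ell,t}-\bm x_{\ell',t'}}$ equals
\[
c(\ell,t)\big(1-\Lambda^{t-t'}\big)+\Lambda^{-1}-\Lambda^{2(a'-a)-1}+h(\ell,t)-h(\ell',t').
\]
As $\Lambda\to\infty$, this tends to $-\infty$ if $t>t'$ or $a<a'$.
Otherwise it tends to $h(\ell,t)-h(\ell',t)$ if $t=t'$, and to $h(\ell,t+1)+\epsilon-h(\ell',t')$ if $t<t'$.
These limits are nonzero for distinct observations.
Hence, for large $\Lambda$, there are no ties, and $(\ell,t)\to(\ell',t')$ exactly when $a\geq a'$ and
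\begin{equation}\label{eq:edges}
\big(t=t'\text{ and }h(\ell,t)>h(\ell',t)\big)
\quad\text{or}\quad
\big(t<t'\text{ and }h(\ell,t+1)\geq h(\ell',t')\big).
\end{equation}

We claim that the reflexive transitive closure of this graph $G$ is the relation
\begin{equation}\label{eq:closure}
(\ell,t)\succeq(\ell',t')\iff t\leq t',\quad a\geq a',\quad h(\ell,t')\geq h(\ell',t').
\end{equation}
Suppose that the right side holds and $\ell\neq\ell'$.
By integrality, $\ell(t')\geq\ell'(t')$.
Since $\ell$ is either steeper than $\ell'$ or parallel to it, $\ell(s)\geq\ell'(s)+1$ for all integers $s>t'$.
Thus the right side of~\eqref{eq:closure} implies
\begin{equation}\label{eq:persist}
h(\ell,s)\geq h(\ell',s)\quad\text{for all }s\geq t',
\end{equation}
which is also trivially true if $\ell=\ell'$.
It follows that $\succeq$ is transitive.
It is antisymmetric, as different lines have different values of $h$ at each $t$.
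It contains every edge~\eqref{eq:edges}, as $h(\ell,\cdot)$ is non-decreasing.
Conversely, if $(\ell,t)\succeq(\ell',t')$, then $G$ contains the path
\[(\ell,t)\to(\ell,t+1)\to\dotsb\to(\ell,t')\to(\ell',t'),\]
with the last step omitted if $\ell=\ell'$.
This proves the claim, and shows that $G$ is acyclic.

Now restrict the adjacency matrix of $G^*$ to the $2k^3$ rows $(\ell,1)$ with $\ell$ not horizontal, and the $2k^3$ columns $(\ell',t)$ with $\ell'$ horizontal.
If $b\leq k^2$, then $\ell(t)\leq2k^2$, so we may take $\ell'$ to be the horizontal line at height $\ell(t)$.
By~\eqref{eq:closure}, the corresponding entry is the sign of $\eta(\ell,t)$.
Varying $\eta$ therefore produces at least $2^{k^4}$ different submatrices.
If $r$ is the largest of their sign ranks, then (S1) gives $k^4\leq4k^3r\log_2(2Ck^3)$.
Hence some $G^*$ has RP dimension at least $r-1=\Omega(k/\log k)$.\qed
\end{proof}

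This analysis of the example loses at most the logarithm.
By~\eqref{eq:persist}, $G^*$ is the dominance order given by the coordinates $a$, $-t$ and $g_1,\dotsc,g_k$, where $g_s=h(\ell,s)$ for $s\geq t$ and $g_s=0$ otherwise.
So $\rpd(G^*)\leq k+2$ by (B2).

\medskip
For the upper bounds, fix an acyclic data set in vertical form, and write $\succ$ for $G^*$.
Draw each edge $u\to v$ as the directed segment from $\bm x_u$ to $\bm x_v$.
A {\em move} takes a point a positive distance, either forward along one of these segments or vertically downward.
Let $f_c(\bm z)=\ip{\bm p_c,\bm z-\bm x_c}$, so that $c\to u$ means $f_c(\bm x_u)<0$.

\begin{lemma}\label{lem:moves}
If a nonempty sequence of moves leads from $\bm x_a$ to $\bm x_b$, then $a\succ b$.
No nonempty sequence of moves which starts at a bundle, or on a segment, returns to its starting point.
\end{lemma}
\begin{proof}
Consider a move from $\bm z$ to $\bm z'$, and an observation $c$ with $f_c(\bm z)\leq0$.
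We show that either $f_c(\bm z')<f_c(\bm z)$, or there is an edge $c\to u$ with $f_u(\bm z')<0$.
The first alternative holds for a downward move.
For a move along $u\to v$ we have $f_u(\bm z')<0$, so the second holds if $c\to u$.
Otherwise $c=u$, or $f_c(\bm x_u)>0\geq f_c(\bm z)$.
In both cases the affine function $f_c$ is strictly decreasing along the segment, and the first alternative holds.

We may thus carry an observation $c$ along the sequence, replacing it only by an out-neighbour, so that $f_c$ is negative at the current point after each move.
Starting at $\bm x_a$ with $c=a$, we arrive at $\bm x_b$ with $a\succeq c$ and $c\to b$.

For the second statement, the starting point satisfies $f_c\leq0$ for some $c$.
Repeat the closed sequence forever.
By acyclicity $c$ is replaced finitely often.
After that, $f_c$ strictly decreases around a closed sequence, which is impossible.\qed
\end{proof}

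The next lemma extends the two-good argument of~\cite{Boo18} to graphs which are not transitive.

\begin{lemma}\label{lem:two}
With two goods, $G^*$ has order dimension at most $2$. Hence $F_2(n)\leq2$.
\end{lemma}
\begin{proof}
Perturb the bundles so that their projections $y_i\in\R$ are distinct.
By the theorem of Dushnik and Miller~\cite{DM41}, it suffices to orient the incomparable pairs transitively.
Orient them by increasing $y$.
Let $y_u<y_v<y_w$, with $v$ incomparable to both $u$ and $w$.
If $u\succ w$, then a directed path from $\bm x_u$ to $\bm x_w$ meets the vertical line through $\bm x_v$.
Lemma~\ref{lem:moves} gives $u\succ v$ if it does so at or above $\bm x_v$, and $v\succ w$ otherwise.
Both are excluded, and the case $w\succ u$ is symmetric.
So $u$ and $w$ are incomparable, as required.
The bound on $F_2$ follows by (B2).\qed
\end{proof}

With three goods, choose a directed path for each pair $a\succ b$, and let $\gamma(a,b)$ be its projection to the plane.
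Where two projections meet, we can pass from the higher path to the lower one, or either way if the paths themselves meet.
Lemma~\ref{lem:moves} therefore gives the {\em crossing rule}
\begin{equation}\label{eq:cross}
\gamma(a,b)\cap\gamma(a',b')\neq\emptyset\quad\Longrightarrow\quad a\succeq b'\ \text{ or }\ a'\succeq b.
\end{equation}

\begin{lemma}\label{lem:nonplanar}
If three goods reveal the incidence poset of a graph, then the graph is planar. Consequently, $F_3(n)=O(n^{3/4})$.
\end{lemma}
\begin{proof}
Draw each edge $e=uv$ as $\gamma(e,u)\cup\gamma(e,v)$.
By~\eqref{eq:cross}, edges without a common end receive disjoint curves.
This persists under a small perturbation to general position.
The Hanani--Tutte theorem~\cite{Tut70} states that a graph is planar if it has a drawing in which all such pairs cross an even number of times, and the first statement follows.

For the second, form a $\pm$ matrix whose columns are the elements of $(G^*)^+$.
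Each element $a$ has two rows, indicating the sets $\{b:a\succ b\}$ and $\{b:a\succeq b\}$.
Suppose that five columns exhibit all patterns.
They form an antichain, since the rows are closed downward.
Each pair of them lies below an element which is above none of the other three.
These fifteen elements lie in $G^*$ and induce the incidence poset of $K_5$, a contradiction.
After repeating columns to make the matrix square, (S2) provides a realization of rank $O(n^{3/4})$.
The two rows of $a$ differ in sign only in column $a$, so some positive combination of them vanishes there and retains all other signs.
These combinations realize $M((G^*)^+)$, and (B1) applies.\qed
\end{proof}

Four goods escape the crossing rule.
The proof combines two classical tools, Lupanov's rectifier networks~\cite{Lup56} and the moment curve, which is used for sign rank in~\cite{AFR85}.

\begin{lemma}\label{lem:four}
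Every poset on $m$ elements is revealed by $O(m^2/\log m)$ observations with four goods. Consequently, $F_4(n)=\Omega(\sqrt{n\log n})$.
\end{lemma}
\begin{proof}
Split the elements into $\lceil m/s\rceil$ blocks of size at most $s=\lceil\frac12\log_2m\rceil$.
For each nonempty subset $A$ of a block, add a vertex with an arc to every member of $A$.
For each element $a$ and each block $B$, add an arc from $a$ to the vertex of $\{b\in B:a\succ b\}$, if this set is nonempty.
The resulting graph is acyclic, has $O(m^2/s+m2^s)=O(m^2/\log m)$ vertices and arcs, and induces the given order by reachability.

Subdivide each arc once.
Number the vertices $1,2,\dotsc$ so that the new vertices on arcs with a common tail are consecutive.
The out-neighbours of each vertex $i$ now form an interval $\{\alpha,\dotsc,\beta\}$; if there are none, set $\alpha=\beta=0$.
Put $\bm x_j=(j,j^2,j^3,j^4)$, and let $\bm p_i$ list the coefficients of $z,z^2,z^3,z^4$ in
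\[q_i(z)=(z-i)^2\big(z-\alpha+\tfrac12\big)\big(z-\beta-\tfrac12\big).\]
This is in vertical form, and $\ip{\bm p_i,\bm x_j-\bm x_i}=q_i(j)$.
For $j\neq i$, this number is negative on the interval and positive off it, as required.

By (S1), some $N\times N$ matrix has sign rank $\Omega(N)$.
It defines a poset of height two on $2N$ elements, which is revealed by $O(N^2/\log N)$ observations.
The closure of that data set has RP dimension $\Omega(N)$.\qed
\end{proof}

Lemmas~\ref{lem:three}, \ref{lem:two}, \ref{lem:nonplanar} and~\ref{lem:four} together prove Theorem~\ref{thm:closure}.

\section{Indirect Dimension and Planarity -- Proofs of Theorems~\ref{thm:planar} and~\ref{thm:four}}

\begin{proof}[of Theorem~\ref{thm:planar}]
Suppose that a data set with three goods, in vertical form, reveals $P$.
Perturb it so that the projected bundles are distinct and no three are collinear.
The projected segments form a plane graph $H$, whose vertices are the projected bundles and the crossings.
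Let the vertices of $D$ be the bundles, together with all points of segments which project to vertices of $H$.
Add an arc between consecutive vertices along each segment, and from each vertex to those vertically below it.
Every arc is a move.
By Lemma~\ref{lem:moves}, $D$ is acyclic and its reachability order on the bundles is $G^*$.
With the projection as $\pi$, it is a chain diagram representing $P$.

Conversely, let $D$ be a chain diagram over a planar graph.
Subdivide each arc between different fibres, giving the new vertex a fibre of its own.
Doubling and subdividing edges preserve planarity.
We may therefore assume that $H$ is simple and planar, and that each of its edges is the image of exactly one arc.
Draw $H$ with straight edges~\cite{Far48}.
Give the vertices of $D$ distinct heights $h_v\in[0,1]$ which decrease along arcs, and let $\mu$ be the least gap between two heights.
Place $v$ at $(\bm y_v,h_v)$, where $\bm y_v\in\R^2$ is the position of $\pi(v)$, and draw the arcs between fibres as straight segments.

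Around the vertices of $H$, choose disjoint closed discs, each meeting only the edges at its centre.
Take them so small that, over each disc, every arc stays within $\mu/3$ of the height of its end over that disc.
By compactness there is $\delta>0$ with the following property.
Any two drawn points whose projections are less than $\delta$ apart lie over a common disc, or in the interior of a common arc.

Cut each drawn arc into $N$ equal pieces.
For every vertex or cut point $(\bm y,h)$, make the observation
\[\bm x=\big(\bm y,\ h+K\Vert\bm y\Vert^2\big),\qquad \bm p=(-2K\bm y,\ 1).\]
Then $\ip{\bm p,\bm x-\bm x'}=h-h'-K\Vert\bm y-\bm y'\Vert^2$.
Edges of the preference graph thus decrease $h$, and the graph is acyclic.
One step along an arc lowers $h$ in proportion to $1/N$, while its squared horizontal length is proportional to $1/N^2$.
So we may fix $N$ such that each step is an edge whenever $K\leq2\delta^{-2}$.
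We then choose $K\in[\delta^{-2},2\delta^{-2}]$, avoiding the finitely many values which cause a tie.
Arcs within a fibre are edges as well.
Hence every relation of $D^*$ is revealed.

It remains to exclude other relations among the vertices of $D$.
Label each vertex by itself.
Label a cut point of the arc $(u,v)$ by $v$ if it lies over the disc of $\pi(v)$, and by $u$ otherwise.
Consider an edge $q\to q'$ of the preference graph.
The projections of $q$ and $q'$ are less than $K^{-1/2}\leq\delta$ apart.
If both points are interior to a common arc, then $q'$ is the later one, so the label of $q$ equals or precedes that of $q'$ in $D$.
If they lie over a common disc, then both labels belong to one fibre, and each is within $\mu/3$ in height of its point.
The label of $q$ is then at least as high as that of $q'$, and the same conclusion holds because the fibre is a chain.
Therefore any path of observations from one vertex of $D$ to another yields a path between them in $D$.\qed
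\end{proof}

\begin{proof}[of Theorem~\ref{thm:four}]
The upper bound follows from (B2) and Lemma~\ref{lem:four}.
One good reveals only total orders, and two goods reveal only orders of dimension at most $2$ by Lemma~\ref{lem:two}.
This gives the lower bound.

The incidence poset of a non-planar graph needs four goods by Lemma~\ref{lem:nonplanar}.
That of a planar graph has a planar cover graph, which is a chain diagram with singleton fibres, so Theorem~\ref{thm:planar} applies.

Lemma~\ref{lem:four} gives the bound on the number of observations.
For fixed $d$, (S1) shows that there are $2^{O(n\log n)}$ preference graphs with $d$ goods and at most $n$ observations.
Each acyclic one determines a single order on its first $m$ vertices.
There are at least $2^{\lfloor m^2/4\rfloor}$ posets on $m$ labelled elements, so revealing all of them requires $n=\Omega(m^2/\log m)$.\qed
\end{proof}

\section{The Cost of Three Goods -- Proof of Theorem~\ref{thm:exp}}
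We use the crossing rule to encode drawings with restricted crossings.
Let $J=(V,E)$ be an undirected graph without isolated vertices, and let $>$ be a partial order on $E$.
A {\em layered drawing} places the vertices at distinct points of the plane and draws each edge as a simple polygonal arc avoiding all other vertices.
Two edges may share interior points only if they are comparable.

Define a poset $P(J)$ of height two as follows.
Replace each edge $e=vw$ by the fence
\[
v\prec s^e_1\succ t^e_1\prec s^e_2\succ t^e_2\prec s^e_3\succ t^e_3\prec s^e_4\succ w,
\]
and add the relation $s^e_2\succ t^f_2$ whenever $e>f$.
This poset has $|V|+7|E|$ elements.

\begin{lemma}\label{lem:layered}
(a) If $n$ observations with three goods reveal $P(J)$, then $J$ has a layered drawing in which the intersection of any two edges has $O(|E|^2n^2)$ connected components.

(b) If $J$ has a layered drawing in general position in which all comparable edges cross, then $\ird(P(J))\leq3$.
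\end{lemma}
\begin{proof}
(a) Let $\sigma^e_i$ be the union of the curves $\gamma$ from $s^e_i$ to its two neighbours in the fence.
By~\eqref{eq:cross}, $\sigma^e_i$ meets $\sigma^f_j$ only if $s^e_i$ is above a fence neighbour of $s^f_j$, or vice versa.
For $v\in V$, let $S_v$ be the union of those $\sigma^e_1$ and $\sigma^e_4$ which end at $v$.
For $e\in E$, let $C_e=\sigma^e_2\cup\sigma^e_3$.
These sets are connected, and the relations of $P(J)$ give three properties.
The sets $S_v$ are pairwise disjoint.
The set $C_e$ meets $S_v$ exactly when $v$ is an end of $e$.
For $e\neq f$, the sets $C_e$ and $C_f$ meet only if $e$ and $f$ are comparable.

The curves consist of at most $8|E|n$ segments, so their union is a plane graph with $O(|E|^2n^2)$ vertices.
Keep a spanning tree of each $S_v$ and, for each $e=vw$, a shortest path in $C_e$ from $S_v$ to $S_w$.
Contracting the trees gives a layered drawing.
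Every component of the intersection of two edges contains a vertex of the plane graph, which proves the bound.

(b) Lay out each fence along its edge so that all crossings fall between $s^e_2$ and $t^e_2$; call this the {\em middle part} of $e$.
Direct each piece from its $s$-element to the neighbouring element.
At each crossing of edges $e>f$, subdivide both and add an arc from the new vertex of $e$ to the new vertex of $f$.
Let these two vertices form a fibre, and let all other fibres be singletons.
Each arc advances along an edge or passes to a smaller edge, so this is a chain diagram over a planar graph.
Apart from the fence relations, its only paths between elements of $P(J)$ lead from $s^e_2$ to $t^f_2$ with $e>f$.
All of these exist, since comparable edges cross.
Theorem~\ref{thm:planar} now applies.\qed
\end{proof}

\noindent\textbf{Exponentially many observations.}
We adapt the doubling construction with which Kratochv\'il and Matou\v sek~\cite{KM91} forced exponentially many crossings in string graphs.
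We need the permitted crossings to come from a partial order, so we give the argument in full.

Let $J_m$ consist of a wheel whose rim vertices are, in order,
\[u_m,\ u_{m-1},\ w_m,\ u_{m-2},\ w_{m-1},\ \dotsc,\ u_1,\ w_2,\ w_1,\]
together with vertices $v_i$ and edges $\alpha_i=u_iv_i$ and $\beta_i=v_iw_i$ for $1\leq i\leq m$.
The only comparabilities are $\alpha_j>\beta_i$ for $j>i$.
There are $3m+1$ vertices and $6m$ edges, so $P(J_m)$ has $45m+1$ elements.
Let $\Gamma_i$ be the path formed by $\alpha_i$ and $\beta_i$.
For $i<m$, let $\rho_i$ be the part of the rim from $u_{i+1}$ through $u_i$ to $w_{i+1}$.
Among $u_1,\dotsc,u_i,w_1,\dotsc,w_i$, it contains only $u_i$.

To obtain a layered drawing, put the hub outside the rim and draw $\Gamma_1$ as a simple arc inside.
Given $\Gamma_1,\dotsc,\Gamma_i$, draw $\Gamma_{i+1}$ very close to the tree $\rho_i\cup\alpha_i$.
It follows the rim to $u_i$, runs out along $\alpha_i$, turns around $v_i$, returns on the other side, and follows the rim to $w_{i+1}$.
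Let $\beta_{i+1}$ be a final piece of it, short enough to contain no crossing so far.
Then $\alpha_{i+1}$ avoids $\alpha_1,\dotsc,\alpha_i$, and crosses $\beta_i$ as well as every edge crossed by $\alpha_i$.
So exactly the comparable edges cross, and $\ird(P(J_m))\leq3$ by Lemma~\ref{lem:layered}(b).

\begin{claim}
In every layered drawing of $J_m$, the set $\alpha_m\cap\beta_1$ has at least $2^{m-2}$ components.
\end{claim}
\begin{proof}
View the drawing on the sphere.
No edge of the wheel is crossed, so the faces of the wheel are triangles and a disc $\Delta$ bounded by the rim.
Each $\Gamma_i$ is a simple arc whose ends are not consecutive on the rim, so it lies in $\Delta$.

The arcs $\beta_1,\dotsc,\beta_i$ are disjoint, and join $v_1,\dotsc,v_i$ to the rim.
To a path in $\Delta\setminus\{v_1,\dotsc,v_i\}$ with ends off these arcs, assign a word in the free group on $g_1,\dotsc,g_i$.
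Each crossing of $\beta_j$ contributes $g_j$ or $g_j^{-1}$ according to its direction, so each component of the intersection contributes at most one letter.
The resulting group element is invariant under homotopy with fixed ends.
Let $W_i$ be the element of $\Gamma_i$ with respect to $\beta_1,\dotsc,\beta_{i-1}$, so that $W_1=1$.

The arcs $\Gamma_{i+1}$ and $\rho_i$ bound a disc in $\Delta$.
None of $\alpha_1,\dotsc,\alpha_i$ meets $\Gamma_{i+1}$, and only $\alpha_i$ starts on $\rho_i$.
Hence this disc contains $\alpha_i$ and none of $v_1,\dotsc,v_{i-1}$.
In the disc punctured at $v_i$, the arc $\Gamma_{i+1}$ is homotopic to $\rho_i$ with a detour inserted at $u_i$: out along $\alpha_i$, once around $v_i$, and back.
Now $\rho_i$ meets none of $\beta_1,\dotsc,\beta_i$.
The outward trip contributes $W_i$, since $\beta_i$ meets no other $\beta_j$ and meets $\alpha_i$ only at $v_i$.
Therefore
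\[W_{i+1}=W_i\,g_i^{\pm1}\,W_i^{-1}.\]
As $g_i$ does not occur in $W_i$, nothing cancels when $W_i$ is written in reduced form.
So the reduced form of $W_m$ has $2^{m-2}$ letters $g_1^{\pm1}$, each of which requires its own component of $\alpha_m\cap\beta_1$.\qed
\end{proof}

By the Claim and Lemma~\ref{lem:layered}(a), if $n$ observations with three goods reveal $P(J_m)$, then $2^{m-2}=O(m^2n^2)$.
This proves the first part of Theorem~\ref{thm:exp}.

\bigskip\noindent\textbf{Hardness.}
Angelini, Da Lozzo and Neuwirth~\cite{ADN15} proved that the following problem is \textsf{NP}-complete.
We are given three graphs on a common vertex set, any two of which intersect in the same tree $T$.
We must decide whether they have plane drawings which agree on the vertices and on $T$.

Let $J$ be the union of the graphs.
Give {\em level} $j\in\{1,2,3\}$ to each edge of the $j$-th graph outside $T$.
Put $e>f$ when $e$ has the higher level, leaving the edges of $T$ incomparable to all others.
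Solutions are then precisely layered drawings.
By Lemma~\ref{lem:layered}(a), one exists if $\ird(P(J))\leq3$.

Conversely, take a layered drawing, perturb it to general position, and lay out the fences as in Lemma~\ref{lem:layered}(b).
Comparable edges may fail to cross, so we add curves.
Deleting the open middle parts of the edges outside $T$ leaves a tree, whose complement in the plane is connected.
For each pair $e>f$, draw a directed curve from $s^e_2$ to $t^f_2$ through this complement, in general position.
If $e$ has level $j$, give the curve a level in the interval $(j-1,j)$, using distinct levels for distinct added curves.
Every crossing now involves two different levels.
Turn it into a two-element fibre, directed from the higher level to the lower.
The result is a chain diagram over a planar graph which contains all relations of $P(J)$.
A path which leaves the fence of an edge $e$ of level $j$ uses only curves of level below $j$ from then on.
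Each of these ends at some $t^f_2$ with $e>f$, so no other relation arises.
By Theorem~\ref{thm:planar}, $\ird(P(J))\leq3$.
This completes the proof of Theorem~\ref{thm:exp}.

\section{Further Work}
Theorem~\ref{thm:closure} determines the number of goods at which closure becomes costly, but not the growth rate of the cost.
The exponent of $F_3(n)$ lies between $1/4$ and $3/4$, and we do not know whether $F_4(n)$ is nearly linear.

\bigskip\noindent\textbf{Complexity of Indirect Dimension.}
Theorem~\ref{thm:planar} gives no bound on the size of the chain diagram, and Theorem~\ref{thm:exp} shows that the number of observations can be exponential.
We do not know whether exponentially many observations always suffice for a poset of indirect dimension three.
Any computable bound would show that the condition $\ird(P)\leq3$ is decidable, which we leave open.

\end{document}
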